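\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{\textbf{Algorithm}}

\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\underline{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ML}{{\rm ML}}
\newcommand{\MAP}{{\rm MAP}}

\begin{document}

\title{ML versus Bit-Wise MAP Decoding of Binary Linear Codes over AWGN Channels: Code-Independent Bounds with an SNR Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the bit-error probability of maximum-likelihood~(ML) decoding is compared with the smallest possible one, that of bit-wise maximum a posteriori~(MAP) decoding, for binary linear codes over additive white Gaussian noise~(AWGN) channels. Firstly, for every such code, the code-bit error probability of ML decoding at noise level $\sigma/(1+\epsilon)$ is shown to be at most $2+3/(2\epsilon)$ times the optimal one at noise level $\sigma$. For the information bits of any systematic encoder and $0<\epsilon\leq1$, the same holds with the factor $\sigma^2(8+2\ln(1/\epsilon))/\epsilon$. Neither factor depends on the code or on the error level. Secondly, a factor of order $1/\epsilon$ is shown to be necessary at every $\sigma$, and at equal noise levels the ratio of the two error probabilities is unbounded. Thirdly, a normalized union bound, which uses only the weight spectrum and never diverges, is shown to locate the code-bit error curves of both decoders within any margin larger than $10\log_{10}2\approx3.01$~dB, up to factors that depend only on that margin.
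\end{abstract}

\section{Introduction}

A binary code has two optimal decoders. The maximum-likelihood~(ML) decoder minimizes the word-error probability, and the bit-wise maximum a posteriori~(MAP) decoder minimizes the bit-error probability. On a trellis they are implemented by the Viterbi and BCJR algorithms~\cite{Forney73,BCJR74}. Their bit-error curves are usually observed to be close, and for a fixed code they have the same exponent as the signal-to-noise ratio~(SNR) tends to infinity. The constants in this classical comparison depend on the code. It says little about long codes at a fixed SNR, where word errors may be frequent and the union bound may diverge.

The difference matters for the bounding techniques surveyed in~\cite{Sason06}. Ma, Liu and Bai~\cite{Ma13} bound the ML performance by analyzing a suboptimal list decoder. For word errors this is always legitimate. For bit errors, as they remark after their Theorem~6, the result bounds the MAP decoder but need not bound the ML decoder. This leaves the question of how many more bit errors the ML decoder can make.

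We answer this question for binary linear codes over additive white Gaussian noise~(AWGN) channels. Let $\lambda=1/\sigma$, where $\sigma^2$ is the noise variance for inputs $\pm1$. Write $P_c$ and $P_b$ for the error probabilities averaged over the code bits and over the information bits, respectively. For every binary linear code and all $\lambda,\epsilon>0$, we prove that
\begin{equation}\label{main1}
P_c^{\ML}((1+\epsilon)\lambda)\leq\left(2+\frac{3}{2\epsilon}\right)P_c^{\MAP}(\lambda).
\end{equation}
For every systematic encoder and $0<\epsilon\leq1$, we prove that
\begin{equation}\label{main2}
P_b^{\ML}((1+\epsilon)\lambda)\leq\frac{8+2\ln(1/\epsilon)}{\epsilon\lambda^2}\,P_b^{\MAP}(\lambda).
\end{equation}
In these settings, a bit-error bound for any decoder therefore yields one for the ML decoder. The margin $\epsilon$ cannot be removed. For every $\lambda$ and all small $\epsilon$, we construct systematic codes whose optimal bit-error probability at $\lambda$ is $O(\epsilon)$, while that of ML decoding stays above a constant at both $\lambda$ and $(1+\epsilon)\lambda$. So the worst-case ratio at fixed $\lambda$ is of order exactly $1/\epsilon$ for code bits, and~(\ref{main2}) is optimal in $\epsilon$ up to the logarithm. The same techniques give two-sided bounds on $P_c^{\ML}$ from the weight spectrum alone, valid at every SNR.

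The two decoders correspond to the ground state and to the Nishimori temperature of a spin glass~\cite{Rujan93,Nishimori93}. Kudekar~{\em et~al}~\cite{Kudekar16} used posterior sampling and weight-spectrum estimates to pass from vanishing bit-error probability to vanishing word-error probability for Reed--Muller codes. Zadik~\cite{Zadik26} and Pathak and Zhivotovskiy~\cite{Pathak26} expressed Gaussian widths as areas under least-squares error curves, and~\cite{Zadik26} compares such areas with Bayes risks integrated over all SNRs. Our step~(\ref{slope}) is a finite-difference form of their identity. Together with Fano's inequality, it easily gives a ratio of order $\ln(1/P^{\MAP})/(\epsilon\lambda^2)$. The main work here is to remove the dependence on the error level and, for code bits, on the SNR.

Samorodnitsky~\cite{Sam20} and H\k{a}z{\l}a, Samorodnitsky and Sberlo~\cite{HSS21} related the weight spectrum to the equivocation on erasure channels. Hassani~{\em et~al}~\cite{Hassani26} recently proved sharp comparisons between symmetric channels and erasure channels. Their Corollary~1 resembles~(\ref{main1}) in form, but has the MAP decoder on both sides. We borrow from their Lemma~2 the idea of adding several posterior samples. To our knowledge, no code-independent bound on the ratio between the ML and MAP bit-error probabilities was previously known.

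\textbf{Structure:} Sec.~\ref{sec2} fixes the notation and recalls three standard tools. In Sec.~\ref{sec3}, we prove~(\ref{main1}) by moving the received vector between Voronoi regions. In Sec.~\ref{sec4}, we prove~(\ref{main2}) by estimating the entropy of a sum of posterior samples. Sec.~\ref{sec5} adapts the bounds to complete and truncated weight spectra and to hard decisions. Sec.~\ref{sec6} shows that the margin and a restriction on the encoder are both needed, and Sec.~\ref{sec7} concludes the paper.

\section{Preliminaries}\label{sec2}

\subsection{Codes and Decoders}

Let $\mathcal{C}[n,k]$, $k\geq1$, be a binary linear code with a full-rank generator matrix $G$ and weight spectrum $\{A_d\}$, where $A_0=1$. Its image $\mathcal{S}\subseteq\{-1,+1\}^n$ under $c_t\mapsto1-2c_t$ is a group under the componentwise product, which we write as $\ul x\,\ul x'$. The identity is the all-one vector $\one$. Let $w(\ul x)$ be the number of negative components of $\ul x$. Then
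\begin{equation}\label{geom}
\ip{\one-\ul x}{\one}=2w(\ul x),\qquad\|\one-\ul x\|^2=4w(\ul x).
\end{equation}
Multiplication by $\ul x\in\mathcal{S}$ is an orthogonal transformation of $\mathbb{R}^n$ that permutes $\mathcal{S}$.

The transmitted vector $\ul X$ is uniform on $\mathcal{S}$. After scaling, the received vector is
\begin{equation}
\ul Y=\lambda\ul X+\ul Z,\qquad\ul Z\sim\mathcal{N}(\ul 0,I_n),\quad\lambda>0.
\end{equation}
The ML decoder outputs the almost surely unique $\hat{\ul X}\in\mathcal{S}$ that maximizes $\ip{\ul x}{\ul Y}$, together with the corresponding message. The MAP decoder outputs the a posteriori more probable value of each bit. For either decoder, $nP_c(\lambda)$ and $kP_b(\lambda)$ denote the expected numbers of wrong code bits and wrong information bits. By symmetry, they do not depend on the transmitted codeword. The MAP error probabilities are non-increasing in $\lambda$, since the receiver may add noise.

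With $W_H$ denoting the Hamming weight, put
\begin{equation}
\tau(G)\stackrel{\Delta}{=}\max_{\ul u\neq\ul 0}\frac{W_H(\ul u)}{W_H(\ul uG)}.
\end{equation}
A systematic encoder has $\tau(G)\leq1$. By linearity,
\begin{equation}\label{tau}
kP_b^{\ML}(\lambda)\leq\tau(G)\,nP_c^{\ML}(\lambda).
\end{equation}

Entropies are in nats, $h(\cdot)$ is the binary entropy function, and $\mathsf{h}(\cdot)$ is differential entropy. We define
\begin{equation}
H_\lambda\stackrel{\Delta}{=}H(\ul X|\ul Y),\qquad\Phi(\beta)\stackrel{\Delta}{=}\ln\sum_{d=0}^nA_de^{-\beta d}.
\end{equation}
The function $\Phi$ is non-negative, decreasing and convex.

\subsection{A Conceptual Decoder}

The following decoder is used only in the analysis.

\begin{algorithm}{(Posterior sampling)}\label{alg}
\begin{enumerate}
\item[S1.] Given $\ul Y$, form the posterior distribution on $\mathcal{S}$, which is proportional to $e^{\lambda\ip{\ul x}{\ul Y}}$.
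\item[S2.] Output a sample $\ul X'$ from this distribution.
\end{enumerate}
\end{algorithm}

Let $m_t=\E\{X_t|\ul Y\}$. The expected number of wrong code bits under Algorithm~\ref{alg} is
\begin{equation}\label{Mdef}
M_\lambda\stackrel{\Delta}{=}\E\,w(\ul X\,\ul X')=\frac12\sum_t\E\{1-m_t^2\}\leq\sum_t\E\{1-|m_t|\}=2nP_c^{\MAP}(\lambda).
\end{equation}

\subsection{Three Standard Tools}

{\em Gibbs' inequality.} If $\xi$ takes values in a finite set and $a$ is a real function on that set, then $H(\xi)+\E\,a(\xi)\leq\ln\sum_xe^{a(x)}$. Equality holds when the distribution of $\xi$ is proportional to $e^{a}$.

{\em Talagrand's transport inequality}~\cite{Talagrand96}. Suppose that the distribution of $\ul V$ has relative entropy $\kappa<\infty$ with respect to $\mathcal{N}(\ul a,I_n)$. Then $\ul V$ can be coupled with $\ul Z'\sim\mathcal{N}(\ul 0,I_n)$ so that $\E\|\ul V-\ul a-\ul Z'\|^2\leq2\kappa$. In particular, $\|\E\ul V-\ul a\|^2\leq2\kappa$.

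{\em The I-MMSE relation}~\cite{Guo05}. In the present notation,
\begin{equation}\label{immse}
\frac{{\rm d}H_\lambda}{{\rm d}(\lambda^2)}=-M_\lambda.
\end{equation}

\section{Upper Bounds for Code Bits}\label{sec3}

We first bound the equivocation in terms of the error pattern of Algorithm~\ref{alg}.

\begin{lemma}\label{lemma-upper}
Let $\ul\xi=\ul X\,\ul X'$. For every real $\beta$,
\begin{equation}\label{Hupper}
H_\lambda\leq H(\ul\xi)-\frac{\lambda^2}{2}M_\lambda\leq\Phi(\beta)+\left(\beta-\frac{\lambda^2}{2}\right)M_\lambda.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The vector $\tilde{\ul Y}=\ul X\,\ul Y$ has distribution $\mathcal{N}(\lambda\one,I_n)$. Given $(\ul X,\ul Y)$, the probability that $\ul\xi=\ul x$ is proportional to $e^{\lambda\ip{\ul x}{\tilde{\ul Y}}}$, and so depends only on $\tilde{\ul Y}$. Hence
\[
H(\ul\xi|\tilde{\ul Y})=H(\ul X'|\ul X,\ul Y)=H_\lambda.
\]
Given $\ul\xi=\ul x$, the density of $\tilde{\ul Y}$ at $\ul y$ is proportional to
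\[
\frac{\exp\left(-\|\ul y\|^2/2+\lambda\ip{\one+\ul x}{\ul y}\right)}{\sum_{\ul x'\in\mathcal{S}}\exp\left(\lambda\ip{\ul x'}{\ul y}\right)}.
\]
This expression is unchanged when $\ul y$ is replaced by $\ul x\,\ul y$. Therefore $\E\{\tilde Y_t|\ul\xi=\ul x\}=0$ whenever $x_t=-1$. By the transport inequality, this conditional distribution has relative entropy at least $\lambda^2w(\ul x)/2$ with respect to $\mathcal{N}(\lambda\one,I_n)$. Averaging over $\ul x$ gives $I(\ul\xi;\tilde{\ul Y})\geq\lambda^2M_\lambda/2$, which is the first inequality. The second is Gibbs' inequality with $a=-\beta w$.
\end{IEEEproof}

The special case $H_\lambda\leq\Phi(\lambda^2/2)$ is known, since $\Phi(\lambda^2/2)$ is Arimoto's conditional entropy of order $1/2$~\cite{Hassani26}. The next proposition is the key step for code bits.

\begin{proposition}\label{prop-key}
For every binary linear code and $0<\lambda<\Lambda$,
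\begin{equation}\label{key}
2\lambda(\Lambda-\lambda)\,nP_c^{\ML}(\Lambda)\leq H_\lambda-\Phi(2\lambda\Lambda).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Define
\[
g(\lambda)\stackrel{\Delta}{=}\E\max_{\ul x\in\mathcal{S}}\ip{\ul x-\one}{\lambda\one+\ul Z}.
\]
The maximizer is the ML decision when $\one$ is transmitted. Substituting the maximizer for $\Lambda$ into the expression for $\lambda$ and using~(\ref{geom}), we get
\begin{equation}\label{slope}
g(\lambda)-g(\Lambda)\geq2(\Lambda-\lambda)\,nP_c^{\ML}(\Lambda).
\end{equation}
It remains to upper-bound the left hand side.

Consider the channel with parameter $\lambda$. Let $\ul\zeta\in\mathcal{S}$ be independent of $\ul Y$, with distribution proportional to $e^{-2\lambda\Lambda w(\ul x)}$, and put
\[
\ul V\stackrel{\Delta}{=}\ul\zeta\,\hat{\ul X}\,\ul Y.
\]
Thus $\ul Y$ is moved into the Voronoi region of $\one$ and then into that of $\ul\zeta$.

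The density $f$ of $\ul Y$ is invariant under $\mathcal{S}$. Hence, on the Voronoi region of $\ul x$, the density of $\ul V$ equals $2^k\Pr\{\ul\zeta=\ul x\}f$. Since $f(\ul V)=f(\ul Y)$ and $\mathsf{h}(\ul Y)=\mathsf{h}(\ul Z)+k\ln2-H_\lambda$, we obtain
\[
\mathsf{h}(\ul V)=\mathsf{h}(\ul Y)-k\ln2+H(\ul\zeta)=\mathsf{h}(\ul Z)-H_\lambda+H(\ul\zeta).
\]
We also have
\[
\E\|\ul V\|^2=n+n\lambda^2,\qquad\E\ip{\ul\zeta}{\ul V}=\E\ip{\hat{\ul X}}{\ul Y}=n\lambda+g(\lambda).
\]
The relative entropy of $\ul V$ with respect to $\mathcal{N}(\lambda\one,I_n)$ is therefore
\begin{align}
\kappa&=\mathsf{h}(\ul Z)-\mathsf{h}(\ul V)+\tfrac12\left(\E\|\ul V-\lambda\one\|^2-n\right)\nonumber\\
&=H_\lambda-H(\ul\zeta)+\lambda\left(n\lambda-\E\ip{\one}{\ul V}\right)\nonumber\\
&=H_\lambda-H(\ul\zeta)+\lambda\,\E\ip{\ul\zeta-\one}{\ul V}-\lambda g(\lambda).\label{kappa}
\end{align}

By the transport inequality, we may write $\ul V=\lambda\one+\ul Z'+\ul\Delta$, where $\ul Z'$ is standard Gaussian and $\E\|\ul\Delta\|^2\leq2\kappa$. The vector $\ul\zeta$ is a function of $\ul V$, so it is defined on the same probability space. Whatever its dependence on $\ul Z'$, the definition of $g$ and~(\ref{geom}) give
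\begin{align*}
\E\ip{\ul\zeta-\one}{\lambda\one+\ul Z'}&=\E\ip{\ul\zeta-\one}{\Lambda\one+\ul Z'}+2(\Lambda-\lambda)\E\,w(\ul\zeta)\\
&\leq g(\Lambda)+2(\Lambda-\lambda)\E\,w(\ul\zeta).
\end{align*}
Moreover,
\[
\lambda\,\E\ip{\ul\zeta-\one}{\ul\Delta}\leq\frac{\lambda^2}{2}\E\|\ul\zeta-\one\|^2+\frac12\E\|\ul\Delta\|^2\leq2\lambda^2\E\,w(\ul\zeta)+\kappa.
\]
When these two estimates are substituted into~(\ref{kappa}), $\kappa$ cancels, and we are left with
\[
\lambda\left(g(\lambda)-g(\Lambda)\right)\leq H_\lambda-H(\ul\zeta)+2\lambda\Lambda\,\E\,w(\ul\zeta)=H_\lambda-\Phi(2\lambda\Lambda).
\]
The last step is the equality case of Gibbs' inequality. Combining this with~(\ref{slope}) completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm-code}
For every binary linear code over the AWGN channel and all $\lambda,\epsilon>0$,
\begin{equation}
P_c^{\ML}((1+\epsilon)\lambda)\leq\left(1+\frac{3}{4\epsilon}\right)\frac{M_\lambda}{n}\leq\left(2+\frac{3}{2\epsilon}\right)P_c^{\MAP}(\lambda).
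\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\Lambda=(1+\epsilon)\lambda$ and take $\beta=2\lambda\Lambda$ in Lemma~\ref{lemma-upper}. The right hand side of~(\ref{key}) is then at most $(2\lambda\Lambda-\lambda^2/2)M_\lambda$. Since
\begin{equation}\label{ratio}
\frac{2\lambda\Lambda-\lambda^2/2}{2\lambda(\Lambda-\lambda)}=1+\frac{3}{4\epsilon},
\end{equation}
the first inequality follows. The second follows from~(\ref{Mdef}).
\end{IEEEproof}

{\bf Remark.} A margin of $1$~dB gives a factor below $15$, whatever the length, the rate and the SNR. For a systematically encoded code with a transitive automorphism group, such as a cyclic code, we have $P_b=P_c$ for both decoders. Theorem~\ref{thm-code} then applies to the information bits as well.

\section{Upper Bounds for Information Bits}\label{sec4}

In general, the parity bits may be far less reliable than the information bits, so Theorem~\ref{thm-code} does not compare $P_b^{\ML}$ with $P_b^{\MAP}$. Fano's inequality gives $H_\lambda\leq kh(P_b^{\MAP})$, which loses a factor of order $\ln(1/P_b^{\MAP})$. In this section, we show that a small increase of the SNR removes this factor. Let
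\[
N_\lambda\stackrel{\Delta}{=}kP_b^{\MAP}(\lambda)>0.
\]

\subsection{Sums of Posterior Samples}

Fix an integer $j\geq1$. Run Algorithm~\ref{alg} independently $2j+1$ times on the same $\ul Y$, with outputs $\ul X^{(0)},\ldots,\ul X^{(2j)}$, and let $\ul W\in\mathcal{S}$ be their product. We bound $H(\ul W|\ul Y)$ from both sides. The non-negativity of the middle term in~(\ref{gain}) below is the observation made in~\cite[Lemma~2]{Hassani26}. We also need the entropy term on its left.

\begin{lemma}\label{lemma-sum-upper}
We have $H(\ul W|\ul Y)-H_\lambda\leq2\lambda^2M_\lambda\sqrt{2j-1}$.
\end{lemma}

\begin{IEEEproof}
Since $\partial m_t/\partial Y_t=\lambda(1-m_t^2)$, Gaussian integration by parts in $Z_t$ gives, for every polynomial $\psi$,
\[
\E\{Y_t\psi(m_t)\}=\lambda\,\E\{m_t\psi(m_t)+(1-m_t^2)\psi'(m_t)\}.
\]
Let $F_j=\sum_t\E\{1-m_t^{2j}\}$. Given $\ul Y$, the mean of $W_t$ is $m_t^{2j+1}$, and the posterior distribution attains equality in Gibbs' inequality for $a(\ul x)=\lambda\ip{\ul x}{\ul Y}$. Hence
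\begin{equation}\label{gain}
H(\ul W|\ul Y)-H_\lambda\leq\lambda\sum_t\E\{Y_t(m_t-m_t^{2j+1})\}=\lambda^2\left((2j+1)F_j-2jF_{j+1}\right).
\end{equation}
Conditioning on $\ul X^{(1)},\ldots,\ul X^{(2j)}$ shows that $H(\ul W|\ul Y)\geq H_\lambda$. Therefore, for every $j\geq1$,
\[
F_{j+1}\leq\frac{2j+1}{2j}F_j\leq\sqrt{\frac{2j+1}{2j-1}}\,F_j.
\]
It follows that $F_j\leq\sqrt{2j-1}\,F_1=2M_\lambda\sqrt{2j-1}$. Finally, $F_{j+1}\geq F_j$, so the right hand side of~(\ref{gain}) is at most $\lambda^2F_j$.
\end{IEEEproof}

\begin{lemma}\label{lemma-sum-lower}
We have $H(\ul W|\ul Y)-H_\lambda\geq2j\left(H_\lambda-N_\lambda\ln(12ej)\right)$.
\end{lemma}

\begin{IEEEproof}
Let $u_i(\ul x)$ be the $i$-th information bit of $\ul x\in\mathcal{S}$. These $k$ bits determine $\ul x$, and $u_i(\ul W)$ is the modulo-two sum of the bits $u_i(\ul X^{(a)})$. By the chain rule,
\begin{align}
(2j+1)H_\lambda&=H(\ul W|\ul Y)+H(\ul X^{(1)},\ldots,\ul X^{(2j)}|\ul W,\ul Y)\nonumber\\
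&\leq H(\ul W|\ul Y)+2j\sum_iH\left(u_i(\ul X^{(1)})\,\big|\,u_i(\ul W),\ul Y\right).\label{chain}
\end{align}
Fix $i$ and a value of $\ul Y$. Let $p\in(0,1/2]$ be the posterior probability of the less probable value of the $i$-th information bit, and put
\[
q=\frac{1-(1-2p)^{2j}}{2},\qquad r=\frac{1-(1-2p)^{2j+1}}{2}=q+p(1-2q).
\]
Then $q\leq r\leq\min\{1/2,(2j+1)p\}$. For this value of $\ul Y$, the $i$-th conditional entropy in~(\ref{chain}) equals $h(p)+h(q)-h(r)$. By concavity,
\[
h(r)-h(q)\geq(r-q)h'(r)\geq p(1-2r)\ln\frac{1-r}{r}\geq p\left(\ln\frac1r-2h(r)\right)\geq p\ln\frac{1}{4r}.
\]
As $h(p)\leq p\ln(e/p)$, we obtain
\[
h(p)+h(q)-h(r)\leq p\ln\frac{4er}{p}\leq p\ln(12ej).
\]
Averaging $p$ over $\ul Y$ and summing over $i$ gives $N_\lambda$. The lemma now follows from~(\ref{chain}).
\end{IEEEproof}

\subsection{From the Equivocation to Bit Errors}

\begin{proposition}\label{prop-fano}
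For every binary linear encoder, $\lambda>0$ and $0<\epsilon\leq1$,
\begin{equation}
H_{(1+\epsilon/2)\lambda}\leq\left(8+2\ln\frac1\epsilon\right)N_\lambda.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Apply Lemmas~\ref{lemma-sum-upper} and~\ref{lemma-sum-lower} at a parameter $\nu\geq\lambda$. Since $N_\nu\leq N_\lambda$, we have
\begin{equation}\label{allj}
H_\nu\leq N_\lambda\ln(12ej)+\nu^2M_\nu\sqrt{2/j}\qquad\text{for every integer }j\geq1.
\end{equation}
For $t\geq0$, let $\nu^2=\lambda^2e^t$ and $v(t)=H_\nu/N_\lambda$. By~(\ref{immse}),
\[
x(t)\stackrel{\Delta}{=}-v'(t)=\nu^2M_\nu/N_\lambda\geq0.
\]
Choosing $j=\lfloor x^2\rfloor+1$ in~(\ref{allj}) gives
\begin{equation}\label{ode}
v\leq\ln(12e)+\sqrt2+\ln(1+x^2)\leq5+\ln(1+x^2).
\end{equation}

We claim that
\begin{equation}\label{claim}
v(t)\leq5+2\ln(\pi/t),\qquad0<t\leq\pi.
\end{equation}
This is clear if $v(t)\leq5$. Otherwise $v>5$ on $[0,t]$, and on this interval we define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=e^{(5-v)/2}$. Inequality~(\ref{ode}) says that $x\geq\cot\vartheta$, so $\vartheta'=(x/2)\tan\vartheta\geq1/2$. Hence $\sin\vartheta(t)\geq2\vartheta(t)/\pi\geq t/\pi$, which is~(\ref{claim}).

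Now take $t=2\ln(1+\epsilon/2)$, which lies between $0.8\epsilon$ and $1$. Since $5+2\ln(\pi/0.8)<8$, the proof is complete.
\end{IEEEproof}

\begin{theorem}\label{thm-info}
For every binary linear code over the AWGN channel, every generator matrix $G$, and all $\lambda>0$ and $0<\epsilon\leq1$,
\begin{equation}
P_b^{\ML}((1+\epsilon)\lambda)\leq\tau(G)\,\frac{8+2\ln(1/\epsilon)}{\epsilon\lambda^2}\,P_b^{\MAP}(\lambda).
\end{equation}
In particular,~(\ref{main2}) holds for every systematic encoder.
\end{theorem}

\begin{IEEEproof}
Apply Proposition~\ref{prop-key} to the pair $\nu=(1+\epsilon/2)\lambda$ and $\Lambda=(1+\epsilon)\lambda$. Since $\Phi\geq0$ and $2\nu(\Lambda-\nu)\geq\epsilon\lambda^2$, we have $nP_c^{\ML}(\Lambda)\leq H_\nu/(\epsilon\lambda^2)$. The result follows from Proposition~\ref{prop-fano} and~(\ref{tau}).
\end{IEEEproof}

{\bf Remark.} Any upper bound on $P_b^{\MAP}$ may be substituted into Theorem~\ref{thm-info}. In particular, with the stated factor and margin, the bound of~\cite[Theorem~6]{Ma13} becomes a bound for the ML decoder.

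\section{Adaptations of the Bounds}\label{sec5}

\subsection{A Normalized Union Bound}

Define
\begin{equation}
U(\lambda)\stackrel{\Delta}{=}\frac{\sum_{d\geq1}\frac dnA_de^{-d\lambda^2/2}}{1+\sum_{d\geq1}A_de^{-d\lambda^2/2}}=-\frac1n\Phi'\!\left(\frac{\lambda^2}{2}\right).
\end{equation}
The numerator is the union--Bhattacharyya bound on $P_c^{\ML}$, and the denominator is one plus the corresponding bound on the word-error probability. By convexity, $U(\lambda)\leq-\Phi'(0)/n\leq1/2$. For the lower bound in terms of $U$, we need the following consequence of known results.

\begin{lemma}\label{lemma-lower}
For every binary linear code, $H_\lambda\geq\Phi(\lambda^2)$.
\end{lemma}

\begin{IEEEproof}
Let $J$ be the equivocation of one uncoded bit. Let $H^{\rm BEC}$ be the equivocation of $\mathcal{C}$ over the erasure channel of the same capacity, whose erasure probability is $\rho=J/\ln2$. It is known that
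\[
H_\lambda\geq H^{\rm BEC}\geq\ln\sum_dA_d(2^\rho-1)^d.
\]
The first inequality is the classical comparison at equal capacity; see~\cite[Theorem~1]{Hassani26} at order one. The second is Samorodnitsky's inequality for linear codes, in the form given in~\cite{HSS21}. With $s=\lambda^2$, it thus suffices to check that $J\geq\ln(1+e^{-s})$.

For $s\leq2$, we use $J\geq\ln2-\frac12\ln(1+s)$. The derivative of $(1+e^{-s})\sqrt{1+s}$ has the sign of $e^s-1-2s$, so this function first decreases and then increases. It equals $2$ at $s=0$ and is below $2$ at $s=2$. This proves the claim for $s\leq2$.

For $s\geq2$, we use $h(p)\geq4p(1-p)\ln2$ and $\cosh x\leq e^{x^2/2}$. With $Z\sim\mathcal{N}(0,1)$, they give
\[
J\geq(\ln2)\,e^{-s/2}\,\E\frac{1}{\cosh(\lambda Z)}\geq\frac{(\ln2)\,e^{-s/2}}{\sqrt{1+s}}\geq e^{-s}\geq\ln(1+e^{-s}).
\]
\end{IEEEproof}

\begin{theorem}\label{thm-spectrum}
For every binary linear code over the AWGN channel and all $\lambda,\epsilon>0$,
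\begin{equation}\label{sandwich}
\frac{\epsilon}{1+2\epsilon}\,U\!\left(\sqrt{2(1+\epsilon)}\,\lambda\right)\leq P_c^{\MAP}(\lambda)\leq P_c^{\ML}(\lambda)\leq\left(1+\frac{3}{4\epsilon}\right)U\!\left(\frac{\lambda}{1+\epsilon}\right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\Lambda=(1+\epsilon)\lambda$. By Lemma~\ref{lemma-upper} and the convexity of $\Phi$, the right hand side of~(\ref{key}) is at most
\[
\Phi(\lambda^2/2)-\Phi(2\lambda\Lambda)\leq(2\lambda\Lambda-\lambda^2/2)\,nU(\lambda).
\]
Using~(\ref{ratio}) and then replacing $\lambda$ by $\lambda/(1+\epsilon)$ gives the upper bound.

For the lower bound, let $\beta=(1+\epsilon)\lambda^2$. Lemmas~\ref{lemma-upper} and~\ref{lemma-lower} and convexity give
\[
(\beta-\lambda^2/2)M_\lambda\geq\Phi(\lambda^2)-\Phi(\beta)\geq(\beta-\lambda^2)\,nU(\sqrt{2\beta}).
\]
It remains to apply~(\ref{Mdef}).
\end{IEEEproof}

{\bf Remark.} As $\epsilon\to0$, the two arguments of $U$ in~(\ref{sandwich}) tend to $\sqrt2\lambda$ and $\lambda$, which are $3.01$~dB apart. Neither can be improved with factors independent of the code and the SNR.
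\begin{itemize}
\item For one uncoded bit and any $a>1$, we have $P_c^{\ML}(\lambda)/U(a\lambda)\to\infty$ as $\lambda\to\infty$.
\item For $a<\sqrt2$, take the simplex codes $[2^k-1,k]$ with $2^{k-1}\lambda^2=bk\ln2$, where $1<b<2/a^2$. Then $E_b/N_0\to b\ln2>\ln2$, so $P_c^{\ML}(\lambda)\to0$ by the classical result on orthogonal signals~\cite[Ch.~8]{Gallager68}. However, $U(a\lambda)\to1/2$.
\end{itemize}
The merit of~(\ref{sandwich}) is its uniformity. For a fixed code at high SNR, the conventional union bound is numerically tighter.

\subsection{Truncated Weight Spectra and Ensembles}

The hard-decision argument of~\cite{Ma13} can be applied to Algorithm~\ref{alg}. It yields an ML bit-error bound in which the truncated union bound appears inside a logarithm.

\begin{proposition}
Let $\{A_d\}$ be the (average) weight spectrum of an $[n,k]$ binary linear code or of an ensemble of such codes. Let $d^*\geq0$ be an integer, and let $b$ be twice the probability that hard decisions at $\lambda$ contain more than $d^*$ errors. If $b\leq1/2$, then for every $\epsilon>0$ the (average) error probability satisfies
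\begin{equation}
P_c^{\ML}((1+\epsilon)\lambda)\leq\frac{1}{2\epsilon\lambda^2n}\left(\ln\sum_{0\leq d\leq2d^*}A_de^{-d\lambda^2/2}+h(b)+bk\ln2\right).
\end{equation}
\end{proposition}

\begin{IEEEproof}
The pairs $(\ul X,\ul Y)$ and $(\ul X',\ul Y)$ have the same distribution. So, with probability at least $1-b$, both $\ul X$ and $\ul X'$ lie within distance $d^*$ of the hard decisions, in which case $w(\ul\xi)\leq2d^*$. Condition on whether $w(\ul\xi)\leq2d^*$, and apply Gibbs' inequality when it holds. This bounds $H(\ul\xi)-\lambda^2M_\lambda/2$ by the expression in parentheses. Now use Lemma~\ref{lemma-upper}, Proposition~\ref{prop-key} and $\Phi\geq0$. For an ensemble, average over the codes and apply Jensen's inequality to the logarithm.
\end{IEEEproof}

\subsection{Hard-Decision Decoding}

In this subsection only, the channel is a binary symmetric channel, and the argument of $P_c$ is its crossover probability.

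\begin{proposition}
For every binary linear code, every rule for breaking ties, and $0<p'<p\leq1/2$,
\begin{equation}
P_c^{\ML}(p')\leq\frac{2(1-p')}{p-p'}\,P_c^{\MAP}(p).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\ul e$ be the error pattern at $p$, let $\hat{\ul e}$ be a fixed minimum-weight leader of its coset, and put $\Gamma(p)=np-\E W_H(\hat{\ul e})$. Independently of $\ul e$, let the codeword $\ul c$ be distributed as the difference between the transmitted word and a posterior sample. Then $H(\ul c)$ is at least the equivocation, which equals $nh(p)-H(\hat{\ul e})$. Therefore
\[
H(\hat{\ul e}+\ul c)=H(\hat{\ul e})+H(\ul c)\geq nh(p).
\]
A binary vector with this much entropy has mean weight at least $np$. Hence $\Gamma(p)\leq\E W_H(\ul c)\leq2nP_c^{\MAP}(p)$, as in~(\ref{Mdef}).

Next, let $\ul e'$ be the error pattern at $p'$, and let $\ul c^*$ be the difference between the ML decision and the transmitted word. Generate $\ul e$ by turning each zero of $\ul e'$ into a one with probability $a=(p-p')/(1-p')$. On average, $\ul c^*$ has $(nP_c^{\ML}(p')-\Gamma(p'))/2$ ones outside the support of $\ul e'$. Thus
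\[
\Gamma(p)\geq\E\{W_H(\ul e)-W_H(\ul e+\ul c^*)\}=(1-a)\Gamma(p')+a\,nP_c^{\ML}(p').
\]
Since $\Gamma(p')\geq0$, the result follows.
\end{IEEEproof}

\section{Examples}\label{sec6}

\subsection{The Factor $1/\epsilon$ Is Necessary}

The following codes contain a few unprotected bits. The MAP decoder sums over these bits, whereas the ML decoder maximizes over them. The ML decoder is thereby led to use a mismatched metric for all the other bits. The analysis follows the random-coding argument for mismatched decoding~\cite{Merhav94}.

\begin{theorem}\label{thm-tight}
For every $\lambda>0$ there are $c,\epsilon_0>0$, depending only on $\lambda$, with the following property. For every $0<\epsilon\leq\epsilon_0$, there is a binary linear code with a systematic encoder such that
\[
\max\{P_b^{\MAP}(\lambda),P_c^{\MAP}(\lambda)\}\leq\epsilon/c,
\]
while
\[
\min\{P_b^{\ML}(\Lambda),P_c^{\ML}(\Lambda)\}\geq c\qquad\text{for }\Lambda\in\{\lambda,(1+\epsilon)\lambda\}.
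\]
\end{theorem}

\begin{IEEEproof}
{\em Step 1: Two inner channels.} A bit $v$ can be sent {\em directly}, with output $y$. It can also be {\em split}, that is, sent as the pair $(a,a+v)$ with a new information bit $a$, with outputs $(y,y')$. At parameter $\lambda$, the log-likelihood ratios of $v$ are
\[
L^{(1)}=2\lambda y,\qquad L^{(2)}=\ln\frac{\cosh\lambda(y+y')}{\cosh\lambda(y-y')}.
\]
Maximizing the correlation over $a$ gives instead the metrics
\[
\mu^{(1)}=y,\qquad\mu^{(2)}=\tfrac12\left(|y+y'|-|y-y'|\right).
\]
By symmetry, we assume that the all-zero word is sent. The two equivocations at $\lambda$ are $J_i=\E\ln(1+e^{-L^{(i)}})$. At parameter $\Lambda$, put
\[
f_i(\theta,\Lambda)=\E\ln(1+e^{-\theta\mu^{(i)}}),\qquad\theta\in\mathbb{R}.
\]
This is a cross-entropy. It is at least the equivocation at $\Lambda$, with equality only if $\theta\mu^{(i)}$ is almost everywhere the log-likelihood ratio.

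The function $L^{(2)}$ is smooth and non-zero, while $\mu^{(2)}$ is continuous but not smooth. Hence $f_2(\theta,\lambda)>J_2$ for every $\theta$. Moreover, $f_2$ is jointly continuous. Since $\mu^{(2)}$ takes both signs, $f_2\to\infty$ as $|\theta|\to\infty$, locally uniformly in $\Lambda$. So there are $\gamma>0$ and $\epsilon_0\in(0,1]$ such that, for $\epsilon\leq\epsilon_0$, $\Lambda\in[\lambda,(1+\epsilon)\lambda]$ and all $\theta$,
\[
f_2(\theta,\Lambda)\geq J_2+2\gamma,\qquad f_1(\theta,\Lambda)\geq J_1-2\epsilon\lambda^2.
\]
The second inequality follows from~(\ref{immse}) for one bit, where $M\leq1/2$.

Define $\eta$, $J$ and $R$ by
\[
\eta=2\epsilon\lambda^2/\gamma,\qquad J=(1-\eta)J_1+\eta J_2,\qquad(1-R)\ln2=J+\gamma\eta/2.
\]
As $\epsilon\to0$, we have $\eta\to0$ and $R\to1-J_1/\ln2\in(0,1)$. After decreasing $\epsilon_0$, both $R$ and $1-R-\eta$ exceed a positive constant depending only on $\lambda$. For all $\theta$,
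\begin{equation}\label{Fgap}
F(\theta)\stackrel{\Delta}{=}(1-\eta)f_1(\theta,\Lambda)+\eta f_2(\theta,\Lambda)\geq J+\gamma\eta.
\end{equation}

{\em Step 2: The code.} Let $n_0\to\infty$, $k_0=\lfloor Rn_0\rfloor$ and $\ell=\lfloor\eta n_0\rfloor$. The outer code maps $\ul u\in\mathbb{F}_2^{k_0}$ to $\ul v=(\ul u,\ul uP)\in\mathbb{F}_2^{n_0}$, where $P$ is a uniformly random binary matrix. The last $\ell$ parity bits are split, and the other bits are sent directly. This gives a systematic $[n_0+\ell,k_0+\ell]$ code. Its ML decoder chooses the outer word that minimizes $\sum_tv_t\mu_t$.

{\em Step 3: The outer word can be decoded at $\lambda$.} Consider the decoder that minimizes $\sum_tv_tL_t$. For $\ul u\neq\ul 0$, the vector $\ul uP$ is uniform. Given the received vector, the probability over $P$ that some $\ul u\neq\ul 0$ has $\sum_tv_tL_t\leq0$ is therefore at most
\[
2^{k_0-n_0}\prod_t(1+e^{-L_t}).
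\]
By the law of large numbers, the logarithm of this bound, divided by $n_0$, tends to $J-(1-R)\ln2=-\gamma\eta/2$ in probability. Hence the average word-error probability of this outer decoder tends to zero.

{\em Step 4: The ML decoder chooses a wrong outer word.} Fix $\Lambda\in\{\lambda,(1+\epsilon)\lambda\}$ and condition on the metrics, drawn from two infinite i.i.d.\ sequences. Let $\pi_0$ be the probability that $\sum_tv_t\mu_t<0$ when $\ul v$ is uniform on $\mathbb{F}_2^{n_0}$. By the strong law of large numbers and convexity in $\theta$, almost surely
\[
\frac{1}{n_0}\ln\E_{\ul v}\,e^{-\theta\sum_tv_t\mu_t}\to F(\theta)-\ln2\qquad\text{for all }\theta.
\]
The limit is finite and differentiable, and its derivative takes both signs. The lower bound of the G\"artner--Ellis theorem~\cite[Theorem~2.3.6]{DZ98} thus applies, with a rate function that is continuous at zero. It gives
\[
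\liminf\frac{1}{n_0}\ln\pi_0\geq\min_\theta F(\theta)-\ln2.
\]

The number of messages $\ul u\neq\ul 0$ with $\sum_tv_t\mu_t<0$ has conditional mean at least $2^{k_0}\pi_0-1$. By~(\ref{Fgap}), this is at least $e^{n_0(\gamma\eta/2-o(1))}-1$. The vectors $\ul uP$, $\ul u\neq\ul 0$, are pairwise independent, so the variance of this number is at most its mean. By Chebyshev's inequality, such a message exists with probability tending to one.

{\em Step 5: The wrong message has large weight.} We have $\E e^{-\Lambda\mu^{(1)}}=e^{-\Lambda^2/2}\leq e^{-\lambda^2/2}$. Since $|\mu^{(2)}|\leq|y|$, we also have $\E e^{-\Lambda\mu^{(2)}}\leq B$ for some $B\geq1$ depending only on $\lambda$. For a fixed $\ul u\neq\ul 0$, the Chernoff bound over $P$ and the noise gives
\[
\Pr\Big\{\sum_tv_t\mu_t\leq0\Big\}\leq\left(\frac{1+e^{-\lambda^2/2}}{2}\right)^{n_0-k_0-\ell}B^{\ell}\leq e^{-\alpha n_0}.
\]
Here $\alpha>0$ depends only on $\lambda$, provided that $\epsilon_0$ is small enough. Choose $\delta\in(0,1/2)$ with $h(\delta)<\alpha$. There are at most $e^{n_0h(\delta)}$ messages of weight at most $\delta k_0$. Together with Step~4, this shows that the ML decoder gets more than $\delta k_0$ information bits wrong with probability tending to one.

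{\em Step 6: Choice of the matrix.} For large $n_0$, Markov's inequality gives a single matrix $P$ with two properties. The decoder of Step~3 fails with probability at most $\eta$, and the conclusion of Step~5 holds with probability at least $1/2$ for each of the two values of $\Lambda$.

When the outer word is decoded correctly, at most $2\ell$ code bits and $\ell$ information bits remain unknown. Hence $P_c^{\MAP}(\lambda)\leq3\eta$ and $P_b^{\MAP}(\lambda)\leq\eta+\ell/k_0$. Both are at most $\epsilon$ times a constant depending only on $\lambda$. On the other hand, $P_b^{\ML}(\Lambda)$ and $P_c^{\ML}(\Lambda)$ are at least $\delta k_0/(4n_0)$, which completes the proof.
\end{IEEEproof}

\subsection{The Encoder Must Be Restricted}

The factor $\tau(G)$ in Theorem~\ref{thm-info} cannot be omitted, even with a large margin.

\begin{proposition}
There is a sequence of non-systematic binary linear encoders such that $P_b^{\MAP}(\lambda)\to0$ and $P_b^{\ML}(\lambda)\to1/2$ for every fixed $\lambda>0$.
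\end{proposition}

\begin{IEEEproof}
Let $r\to\infty$. The codeword has three parts.
\begin{enumerate}
\item One information bit $b$ is repeated $r$ times.
\item There are $r^7$ blocks of length $r$. Each carries $r-1$ new information bits and has overall parity $b$.
\item For each of $r^9$ further information bits $u_i$, the bit $u_i+b$ is repeated $r$ times.
\end{enumerate}
The bits $u_i$ form a fraction $1-O(1/r)$ of the message. Each can be recovered from two repetition blocks with error probability tending to zero. Thus $P_b^{\MAP}\to0$.

The code is the direct sum of the first two parts and the third. The ML estimate of $u_i$ is therefore the ML estimate of $u_i+b$, which is correct with probability tending to one, plus the ML estimate $\hat b$ from the first two parts. It suffices to show that $\Pr\{\hat b\neq b\}\to1/2$.

Let the all-zero word be sent. Then $\hat b=1$ exactly when
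\[
\sum_{t\leq r}y_t+\sum_{j\leq r^7}\mu_j<0,
\]
where $\mu_j$ is the product of the signs in the $j$-th block times the smallest magnitude in that block. Given the magnitudes, the signs are independent with means $\tanh(\lambda|y|)$. Hence $|\E\mu_j|\leq\E|y|\,(\E\tanh(\lambda|y|))^{r-1}$, which is exponentially small.

The density of $|y|$ is below $1$, so $\E\mu_j^2\geq r^{-2}(1-1/r)^r\geq1/(4r^2)$ for $r\geq2$. Also, $\E|\mu_j|^3=O(1)$. By the Berry--Esseen theorem, the standardized sum of the $\mu_j$ is within $O(r^{-1/2})$ of a standard Gaussian in Kolmogorov distance. This sum has mean $o(1)$ and standard deviation at least of order $r^{5/2}$, whereas $\sum_{t\leq r}y_t$ is of order $r$ in probability. The claim follows.
\end{IEEEproof}

\section{Conclusions}\label{sec7}

We have bounded the bit errors of ML decoding by those of the optimal decoder for binary linear codes over AWGN channels. When the noise amplitude is reduced by a factor $1+\epsilon$, the worst-case ratio at a fixed SNR is of order $1/\epsilon$ for code bits as $\epsilon\to0$. For the information bits of systematic encoders, its order lies between $1/\epsilon$ and $\ln(1/\epsilon)/\epsilon$. Without a margin, it is unbounded in both cases. The same techniques bound the ML code-bit error probability from both sides by a normalized union bound at every SNR. We have not determined the best constant in Theorem~\ref{thm-code}, nor whether the logarithm in Theorem~\ref{thm-info} is needed.

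\end{document}
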